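# The Exact State Dimension for Selecting and Memorizing $k$ Features in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Mao, Zhang and Long introduced the Flagged-1-Bit test. They stated that gated recurrent networks pass it at state dimension $1$ while Vanilla RNN needs dimension $2$, and they proposed the case of $k$ flagged bits for further study. We settle this case for every $k$: Vanilla RNN with the true $\tanh$ activation needs dimension exactly $k$, as do LSTM, GRU and PRU. In particular, the lower bound stated for one bit is false. We then show where gates do save memory. For $k$ flagged real numbers, the gated models need dimension exactly $k$ and Vanilla RNN exactly $k+1$. For the latest $k$ flagged vectors of length $d$, the exact dimensions are $kd$ and $(k+1)d$.

## 1. Introduction

A recurrent neural network (RNN) sees each input once. It must decide on the spot whether the input matters, and then protect what it has kept from everything that follows. Both jobs are done within one state vector. How long must this vector be? Does a gate make it shorter?

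Zhu et al. (2019) made these questions precise with the Flagged-1-Bit (F1B) test. One bit of a sequence is flagged, and a linear classifier must recover it from the final state. Their main result, stated as Theorems 2–4 of their paper, is that the least dimension is $1$ for LSTM, GRU and PRU, and $2$ for Vanilla RNN. Their analysis of Vanilla RNN uses a piecewise linear substitute for $\tanh$. They close by suggesting a test with $k$ flags.

In this work we determine the least dimension for that test and for two stronger ones.

| Features to be recovered | Vanilla RNN | LSTM, GRU, PRU |
|---|:---:|:---:|
| One flagged bit, as stated by Zhu et al. | $2$ | $1$ |
| $k$ flagged bits | $\mathbf{k}$ | $\mathbf{k}$ |
| $k$ flagged real numbers | $\mathbf{k+1}$ | $\mathbf{k}$ |
| The latest $k$ flagged vectors in $[-1,1]^d$ | $\mathbf{(k+1)d}$ | $\mathbf{kd}$ |

*Table 1. Least state dimension. The bold entries are proved here for all $k,d\ge1$.*

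The second row is our main result. At $k=1$ it corrects the first row by a one-line counterexample. The difficulty lies in $k\ge 2$. There the readout already needs all $k$ coordinates, so none is free for counting flags or for loading features. We show that these tasks can share coordinates with the stored bits.

The last two rows show that the conflict between selection and memorization described by Zhu et al. does exist for real-valued features. When features can be overwritten, it costs exactly $d$ extra dimensions, which is a factor of two for $k=1$.

Section 4 states the results and explains the mechanisms. The proofs are completed in the Supplementary Material below.

## 2. Recurrent Neural Networks

We use the models in the form given by Zhu et al. The input is $x_t$, the state is $s_t\in\mathbb R^K$, the logistic function is $\sigma$, and $\odot$ is the coordinatewise product. A *gate* is $\sigma$ applied coordinatewise to an affine function of the current input and the previous state.

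**Vanilla RNN** (Elman, 1990) has no gate:
$$s_t=\tanh(Wx_t+Us_{t-1}+b).$$

**LSTM** (Hochreiter & Schmidhuber, 1997) has an input gate $i_t$ and a forget gate $f_t$. Its cell vector, which is counted as the state, satisfies
$$s_t=i_t\odot\tanh(Wx_t+Us_{t-1}+b)+f_t\odot s_{t-1}.$$
The model also feeds back a gated output. Our construction gives that feedback zero weight, and our lower bound holds for any weight.

**GRU** (Cho et al., 2014) has gates $z_t$ and $r_t$:
$$s_t=z_t\odot\tanh\big(Wx_t+U(r_t\odot s_{t-1})+b\big)+(1-z_t)\odot s_{t-1}.$$

**PRU** (Long et al., 2016) is GRU with the factor $r_t$ removed.

### 2.1 Related Works

The closest work is Zhu et al. (2019). We know of no later correction of their lower bound and no solution of their $k$-bit problem.

It is classical that one $\tanh$ neuron can latch a bit (Bengio et al., 1994). Knorozova & Ronca (2024) give explicit input ranges that set, reset and hold such a neuron. Our counterexample for $k=1$ is an application of this known mechanism. Their general constructions allow feedforward networks before each neuron and at the output, so they do not bound the dimensions studied here.

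Strock et al. (2020) hold the latest flagged real number with three $\tanh$ neurons. We borrow their idea of using small signals and letting the flag move a neuron's operating point. Their task is the case $k=d=1$ of the last row of Table 1, where we show that two neurons are necessary and sufficient.

Henaff et al. (2016) construct explicit networks for copying and adding tasks. The selective copying task of Gu & Dao (2023) is a close relative of the $k$-bit test. Goudreau et al. (1994) separate first-order from second-order recurrent networks with hard thresholds.

## 3. Flagged-$k$-Bit Test

A *path* of length $n$ is a sequence of inputs $x_t=(x^{\rm I}_t,x^{\rm F}_t)$, with information $x_t^{\rm I}$ and flag $x^{\rm F}_t\in\{\pm1\}$. Time $t$ is *flagged* if $x_t^{\rm F}=1$. We write $\chi_t=(1+x_t^{\rm F})/2$ for the indicator of this event. Let $L_1<\dots<L_k$ be the last $k$ flagged times. The *target* is $Y=(Y_1,\dots,Y_k)$, where $Y_j=x^{\rm I}_{L_j}$.

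**Definition 1 (F$k$B test).** Consider the paths with $x^{\rm I}_t\in\{\pm1\}$ and exactly $k$ flags. A model passes the *Flagged-$k$-Bit test* at dimension $K$ if, for every $n\ge k$, there are parameters, an initial state and $k$ linear classifiers such that the $j$-th classifier maps $s_n$ to $Y_j$ on every such path of length $n$.

A linear classifier returns $+1$ if $\beta^{\mathsf T}s+\gamma\ge0$ and $-1$ otherwise. For $k=1$ this is exactly the F1B test, since that test asks for zero error under a distribution that gives every path positive probability.

**Definition 2 (F$k$R test and register test).** The *Flagged-$k$-Real test* uses the paths with $x_t^{\rm I}\in[-1,1]$ and exactly $k$ flags. The *$(k,d)$-register test* uses the paths with $x_t^{\rm I}\in[-1,1]^d$ and at least $k$ flags. A model passes either test at dimension $K$ if, for every $n\ge k$ and $\varepsilon>0$, there are parameters, an initial state and an affine readout with
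$$\|Rs_n+\gamma-Y\|_\infty\le\varepsilon$$
on every such path of length $n$. The supremum of the left side over these paths is called the *error*.

Passing the $(k,1)$-register test implies passing the F$k$R test, which implies passing the F$k$B test.

## 4. Theoretical Analysis

**Theorem 1.** *If one of the four models passes one of the tests at dimension $K$, it passes at every larger dimension. Passing the F$k$B or F$k$R test requires $K\ge k$. Passing the $(k,d)$-register test requires $K\ge kd$.*

The lower bounds hold because the readout must reach every orthant. The question is whether anything beyond these dimensions is needed.

### 4.1 Vanilla RNN

**Theorem 2.** *For every $k\ge1$, Vanilla RNN passes the F$k$B test at dimension $k$.*

**Theorem 3.** *On paths of length $k+1$:*

*(a) every Vanilla RNN of dimension $k$ has error at least $1/2$ in the F$k$R test;*

*(b) every Vanilla RNN of dimension less than $(k+1)d$ has error at least $1$ in the $(k,d)$-register test.*

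*Part (a) holds for every continuous injective activation. Part (b) holds for every continuous activation, even with a nonlinear readout.*

**Theorem 4.** *Vanilla RNN passes the $(k,d)$-register test at dimension $(k+1)d$. Hence it passes the F$k$R test at dimension $k+1$.*

The constant output $0$ has error $1$. So in the register test, one missing dimension takes the worst-case error from arbitrarily small to no better than ignoring the input.

**Proof of Theorem 2 for $k=1$.** Take
$$s_0=-1,\qquad s_t=\tanh\big(4s_{t-1}+2x_t^{\rm I}+2x_t^{\rm F}+2\big).\tag{1}$$
Suppose $s_{t-1}\in[-1,-3/4]$. Then the argument is at least $2$ if $x_t=(1,1)$, and at most $-1$ otherwise. If $s_{t-1}\in[3/4,1]$, the argument is always at least $1$. Since $\tanh 1>3/4$, the state stays in $[-1,-3/4]$ until $(1,1)$ occurs, and lies in $[3/4,1]$ from then on. Thus $s_n$ has the sign of the flagged bit, for every $n$. ∎

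The same proof works for the activation $\max(-1,\min(1,\cdot))$ used by Zhu et al. Their definitions allow both the bias and the initial state in (1). Their Theorem 2 is therefore false as stated, for either activation.

**Intuition of Theorem 2 for $k\ge2$.** We use a *counting state* $a_t$, a *pulse state* $p_t$ and $k-2$ *latches*. Let $N$ be large. Each flag raises the counting state. The pulse state depends exponentially on the counting state, and each pulse is subtracted from the counting state at the next step.

*Noise suppression.* An input other than $(1,1)$ attenuates the pulse by a factor of at least $N^8$.

*Loading the first $k-2$ bits.* A latch that is off still has a tiny positive value. It compares this value with the pulse, which grows twice as fast on a logarithmic scale. The resulting drive is about $2q-q^2$, where $q$ is tiny before the latch's own flag and about $1$ at that flag. At later flags $q$ is either huge or tiny. Only the right flag can therefore turn the latch on.

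*Loading the last two bits.* The counting and pulse states store these bits themselves. If $Y_{k-1}=+1$, a pulse of size about $1$ pushes the counting state down and suppresses later pulses. The sum $u_n$ of all pulses can be read from the final state, and Table 2 shows the outcome.

| $(Y_{k-1},Y_k)$ | Total pulse $u_n$ | Final pulse $p_n$ |
|:---:|:---:|:---:|
| $(-,-)$ | near $0$ | at least about $N^{-10}$ |
| $(+,-)$ | about $1$ | much less than $N^{-10}$ |
| $(+,+)$ | about $1+N^{-11}$ | much less than $N^{-10}$ |
| $(-,+)$ | at least about $N^6$ | positive |

*Table 2. The last two bits, up to a small correction that can be read from a latch.*

*Memorization.* These distinctions survive the remaining noise. A threshold on $u_n$ gives $Y_k$, and a threshold on $u_n+N^{11}p_n$ gives $Y_{k-1}$.

**Intuition of Theorems 3 and 4.** Vanilla RNN adds the incoming information to its memory before applying the activation. The flag only translates this sum. In the register test the sum must therefore contain both the $k$ old features and the new one, which takes $(k+1)d$ dimensions. In the F$k$R test at dimension $k$, a fixed point argument gives one pre-activation that would have to both ignore and copy the next input.

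Conversely, the translation changes the slope of each neuron by a different factor. In a Vandermonde basis, multiplication by these factors is a shift of coordinates. This gives a shift register with one extra dimension per channel.

### 4.2 Gated RNN Models

**Theorem 5.** *LSTM, GRU and PRU pass the $(k,d)$-register test at dimension $kd$. Hence they pass the F$k$R and F$k$B tests at dimension $k$.*

This extends the one-dimensional construction of Zhu et al. The flag opens the gate, and the candidate state is a shifted copy of the old state. Theorems 1–5 together give every bold entry of Table 1.

## 5. Concluding Remarks

For $k$ flagged bits, gates save no state dimension. For $k$ flagged real numbers they save exactly one. For a register of real vectors they save exactly the width of one vector.

Like the F1B test, these results concern what a network can represent in exact arithmetic. Apart from (1), our constructions choose their parameters according to $n$, as the test permits, and they use small margins. We make no claim about training. We leave open whether, for $k\ge2$, one Vanilla RNN of dimension $k$ can handle all lengths at once. The construction for $k\ge2$ also uses the exponential tail of $\tanh$, so it does not cover the piecewise linear activation.

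## Supplementary Material

### A. Proof of Theorem 1

To increase the dimension, add coordinates that are read neither by the original coordinates nor by the readout.

Let $m$ be the number of scalar targets, so $m=k$ or $m=kd$. In each test there is an affine map $s\mapsto Rs+\gamma\in\mathbb R^m$ whose values at final states meet every open orthant. For the real-valued tests, take $\varepsilon<1$ and targets in $\{\pm1\}^m$. For the F$k$B test there are finitely many paths, so a slight increase in each classifier's offset makes all inequalities strict.

Suppose $c^{\mathsf T}R=0$ for some $c\neq0$. Then $c^{\mathsf T}(Rs+\gamma)$ is constant in $s$. But it is positive on an orthant whose signs agree with the nonzero entries of $c$, and negative on the opposite orthant. This contradiction shows that $R$ has rank $m$, so $K\ge m$. ∎

### B. Proof of Theorem 2 for $k\ge 2$

#### B.1 Ideal networks

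In an *ideal network*, each coordinate is updated by applying the identity, $\exp$ or $\sigma$ to an affine function of the previous state and the current input. The next lemma is a standard rescaling argument.

**Lemma 1.** *Suppose an ideal network of dimension $K$ has affine functions $\rho_1,\dots,\rho_k$ with $Y_j\rho_j(s_n)>0$ for all $j$ and all F$k$B paths of length $n$. Then so does some Vanilla RNN of dimension $K$.*

*Proof.* For $\delta>0$, replace the identity by $\delta^{-1}\tanh(\delta z)$, and replace $\exp$ by
$$\delta^{-1}\sigma(z+\ln\delta)=\frac{e^z}{1+\delta e^z}.$$
These functions converge locally uniformly to the originals as $\delta\to0$. By induction on $t$, the states converge on each path. There are finitely many paths, so all the strict inequalities hold for some $\delta>0$.

Since $\sigma(z)=(1+\tanh(z/2))/2$, each activation now has the form $\alpha\tanh(\beta z+\beta')+\alpha'$ with $\alpha\ne0$. Substitute $s=\alpha\hat s+\alpha'$ in each coordinate. Then $\hat s$ is the state of a Vanilla RNN, and the readouts remain affine. ∎

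Fix $n\ge k\ge2$. We construct an ideal network depending on a parameter $N$. All asymptotic notation refers to $N\to\infty$. It is uniform over paths and times, with constants that may depend on $n$ and $k$.

Define
$$\eta_j=\frac{1+Y_j}{2}\quad(1\le j\le k),\qquad \eta_0=0,\qquad \ell_j=6(j-k+1),\qquad e_t=1-\frac{x_t^{\rm I}+x_t^{\rm F}}2 .$$
Thus $\ell_{k-2}=-6$, $\ell_{k-1}=0$, $\ell_k=6$ and $e_t\in\{0,1,2\}$. Call $t$ *active* if $e_t=0$. The active times are exactly the times $L_j$ with $\eta_j=1$.

#### B.2 The counting and pulse states

Set $a_0=\ell_0$ and $p_0=0$, and let
$$a_t=a_{t-1}+6\chi_t-17p_{t-1},\qquad p_t=N^{\,a_t-8e_t}.\tag{2}$$
Since $a_t$ is affine in the previous state and the current input, both are ideal updates.

Let $m_t$ be the number of flags up to time $t$. Let $u_t=p_1+\dots+p_t$, with $u_0=0$. For $t\ge1$,
$$a_t=\ell_{m_t}-17u_{t-1},\qquad 0<p_t\le N^{\ell_{m_t}-8e_t}\le N^6.\tag{3}$$
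Because $m_n=k$, the total pulse is an affine function of the final state:
$$u_n=\frac{6-a_n}{17}+p_n.\tag{4}$$
Finally, define the constant
$$\theta=N^{-6}+N^{-17N^{-6}}-1=O(N^{-6}\ln N).$$

**Lemma 2.** *We have $u_t=O(N^{-6})$ for $t<L_{k-1}$, and*
$$a_{L_i}=\ell_i+O(N^{-6})\quad(1\le i\le k-1),\qquad a_{L_k}=6-17\eta_{k-1}+o(1).\tag{5}$$
*At the final time the following hold.*

1. *If $\eta_{k-1}=\eta_k=0$, then $u_n=O(N^{-2})$ and $p_n\ge(1-o(1))N^{-10}$.*
2. *If $\eta_{k-1}=0$ and $\eta_k=1$, then $u_n\ge(1-o(1))N^6$.*
3. *If $\eta_{k-1}=1$, then $u_n=1+\theta\eta_{k-2}+\eta_kN^{-11}+o(N^{-11})$ and $p_n\le(1+o(1))N^{-11}$.*

*Proof.* Write $T=L_{k-1}$ and $T'=L_k$.

For $t<T$ we have $m_t\le k-2$. By (3), an inactive time $t<T$ has $p_t\le N^{-14}$, and an active time $t=L_i$ with $i\le k-3$ has $p_t\le N^{-12}$. The only other possibility is $t=L_{k-2}$ with $\eta_{k-2}=1$. There $p_t=N^{-6-17u_{t-1}}$ with $u_{t-1}=O(N^{-12})$. Hence
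$$u_{T-1}=\eta_{k-2}N^{-6}+O(N^{-12}).\tag{6}$$
This gives the bound on $u_t$ for $t<T$ and, by (3), the first part of (5).

*Case $\eta_{k-1}=0$.* Every $t$ with $T\le t<T'$ is inactive and has $m_t=k-1$, so $p_t\le N^{-8}$. Therefore $u_{T'-1}=O(N^{-6})$ and $a_{T'}=6+O(N^{-6})$.

If $\eta_k=1$, then $u_n\ge p_{T'}=(1-o(1))N^6$. If $\eta_k=0$, every $t\ge T'$ is inactive and has $p_t\le N^{-2}$. Then $u_n=O(N^{-2})$, and
$$p_n\ge N^{6-17u_{n-1}-16}=(1-o(1))N^{-10}.$$

*Case $\eta_{k-1}=1$.* By (6),
$$p_T=N^{-17u_{T-1}}=N^{-17\eta_{k-2}N^{-6}}+O(N^{-12}\ln N).$$
Adding (6), and using $\eta_{k-2}\in\{0,1\}$, we get
$$u_T=1+\theta\eta_{k-2}+O(N^{-12}\ln N).$$
For every $t>T$ it follows that
$$a_t\le6-17u_T=-11+O(N^{-6}\ln N).$$
So every inactive $t>T$ has $p_t=O(N^{-19})$. The only time after $T$ that can be active is $T'$. Consequently $a_{T'}=-11+O(N^{-6}\ln N)$, and $p_{T'}=(1+o(1))N^{-11}$ if $\eta_k=1$. These estimates bound $p_n$, and summing them gives the formula for $u_n$. ∎

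#### B.3 The latches

Fix $j$ with $1\le j\le k-2$. Put
$$D=6k+1,\qquad \Gamma=3k+1,\qquad B=D+2\Gamma+7.$$
The $j$-th latch is one coordinate $h_t=h_t^j$, with $h_0=0$ and
$$\begin{aligned}
\omega_{t}&=2N^Dh_{t}-N^{-\ell_j}p_{t},\\
\zeta_t&=\tfrac12(a_t-\ell_j)-D-\Gamma e_t+B\,\omega_{t-1},\\
h_t&=\sigma(\zeta_t\ln N)=\frac{N^{\zeta_t}}{1+N^{\zeta_t}}.
\end{aligned}\tag{7}$$
Here $\omega_t$ and $\zeta_t$ are abbreviations and use no extra coordinates. Since $\zeta_t$ is affine in the previous state and the current input, this is an ideal update. The latches do not feed back into (2).

**Lemma 3.** *For all large $N$, we have $|h_n^j-\eta_j|\le N^{-6}$.*

*Proof.* Let $q_t=N^{(a_t-\ell_j)/2}$. From (2), (3) and (7), for $t\ge1$,
$$q_t\le N^{3k},\qquad N^{-\ell_j}p_t=q_t^2N^{-8e_t},\qquad N^Dh_t\le q_tN^{-\Gamma e_t+B\omega_{t-1}}.\tag{8}$$

*Step 1: no other time turns the latch on.* We claim that if $\omega_{t-1}\le N^{-1/3}$, and $t$ is inactive or $t\ne L_j$, then
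$$N^Dh_t\le2q_tN^{-\Gamma e_t}\qquad\text{and}\qquad\omega_t\le N^{-1/3}.\tag{9}$$
The first inequality follows from (8), because $N^{BN^{-1/3}}\le2$ for large $N$. If $t$ is inactive, it gives $\omega_t\le4N^{3k-\Gamma}=4/N$, which proves the second.

Suppose instead that $t=L_i$ is active, with $i\ne j$. Then $\omega_t\le4q_t-q_t^2$. By (5), $a_t$ is within $o(1)$ of either $\ell_i$ or $-11$. Both are integers different from $\ell_j$, which is a multiple of $6$. So $|a_t-\ell_j|\ge4/5$ for large $N$, and
$$q_t\le N^{-2/5}\qquad\text{or}\qquad q_t\ge N^{2/5}.$$
In either case $4q_t-q_t^2\le N^{-1/3}$ for large $N$. This proves the claim.

We have $\omega_0=0$. If $\eta_j=0$, then (9) holds at all times by induction. Hence $h_n\le2N^{3k-D}\le N^{-6}$, as required.

*Step 2: time $L_j$ turns the latch on when $\eta_j=1$.* For $1\le t<L_j$, the bounds (9) hold by induction, and $q_t\le N^{-3}$ by (3). Hence
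$$-N^{-6}\le\omega_t\le4N^{-3}\qquad(0\le t<L_j).$$
By (5), we then have $\zeta_{L_j}=-D+O(N^{-3})$ and $q_{L_j}=1+o(1)$. So $N^Dh_{L_j}=1+o(1)$ and $\omega_{L_j}=1+o(1)$.

Since $L_j<L_{k-1}$, the time $L_j+1$ is at most $n$, and $u_{L_j}=O(N^{-6})$. By (3), $a_{L_j+1}\ge\ell_j-o(1)$. Whatever the input at that time,
$$\zeta_{L_j+1}\ge-D-2\Gamma+B-o(1)\ge6 .$$

*Step 3: the latch stays on.* Suppose $\zeta_{t-1}\ge6$. Then $h_{t-1}\ge1/2$, so (8) gives $\omega_{t-1}\ge N^{6k+1}-N^{6k}$. By (3), $|a_t|=O(N^6)$. Therefore
$$\zeta_t\ge B(N^{6k+1}-N^{6k})-O(N^6)\ge6.$$
By induction $\zeta_n\ge6$, and so $1-h_n\le N^{-6}$. ∎

#### B.4 The classifiers

The state $(a,p,h^1,\dots,h^{k-2})$ has $k$ coordinates. Define
$$\begin{aligned}
\rho_j&=h_n^j-\tfrac12\qquad(1\le j\le k-2),\\
\rho_{k-1}&=3-u_n-N^{11}p_n,\\
\rho_k&=u_n-1-\theta h_n^{k-2}-\tfrac12N^{-11},
\end{aligned}$$
where $h_n^0$ means $0$ if $k=2$. By (4), these are affine functions of the final state.

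Lemma 3 gives $Y_j\rho_j>0$ for $j\le k-2$. It also gives
$$\theta\,(h_n^{k-2}-\eta_{k-2})=O(N^{-12}\ln N)=o(N^{-11}).$$
The three cases of Lemma 2 now read as follows.

1. If $\eta_{k-1}=\eta_k=0$, then $\rho_{k-1}\le3-(1-o(1))N$ and $\rho_k=-1+o(1)$.
2. If $\eta_{k-1}=0$ and $\eta_k=1$, then $\rho_{k-1}\to-\infty$ and $\rho_k\to+\infty$.
3. If $\eta_{k-1}=1$, then $\rho_{k-1}\ge1-o(1)$ and $\rho_k=\big(\eta_k-\tfrac12+o(1)\big)N^{-11}$.

For large $N$, every $\rho_j$ thus has the strict sign of $Y_j$ on every path. Fix such an $N$ and apply Lemma 1. ∎

### C. Proof of Theorem 3

Let $\varphi$ be the activation, applied coordinatewise. Write $Wx_t=W^{\rm I}x_t^{\rm I}+vx_t^{\rm F}$.

**(a)** Suppose $K=k$ and the error is $\varepsilon<1/2$. By Section A, the $k\times k$ matrix $R$ is invertible. So $\Psi(z)=R\varphi(z)+\gamma$ is injective.

For $y\in[-1,1]^k$, let $s(y)$ be the state after the flagged inputs $y_1,\dots,y_k$. Put $A(y)=Us(y)+b-v$. Appending an unflagged input $\xi\in[-1,1]$ gives a valid path, so
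$$\|\Psi(A(y)+W^{\rm I}\xi)-y\|_\infty\le\varepsilon.\tag{10}$$

For $y'\in[-1,1]^{k-1}$, let $s'(y')$ be the state after an unflagged $0$ followed by the flagged inputs $y'_1,\dots,y'_{k-1}$. Put $A'(y')=Us'(y')+b+v$. Appending a flagged input $\xi\in[-1,1]$ gives a valid path, so
$$\|\Psi(A'(y')+W^{\rm I}\xi)-(y',\xi)\|_\infty\le\varepsilon.\tag{11}$$

Every continuous map $H:[-1,1]^k\to\mathbb R^k$ with $\|H(y)-y\|_\infty\le1$ has a zero. Indeed, $y\mapsto y-H(y)$ maps the cube continuously into itself, so it has a fixed point by Brouwer's theorem.

By (11), there is therefore a point $(y'_*,\xi_*)$ with $\Psi(A'(y'_*)+W^{\rm I}\xi_*)=0$. By (10) with $\xi=\xi_*$ fixed, there is a point $y_*$ with $\Psi(A(y_*)+W^{\rm I}\xi_*)=0$. Injectivity of $\Psi$ gives $A(y_*)=A'(y'_*)$.

Now (10) and (11) imply
$$\|y_*-(y'_*,\xi)\|_\infty\le2\varepsilon<1\qquad\text{for every }\xi\in[-1,1].$$
The last coordinate of $y_*$ is then at distance less than $1$ from both $1$ and $-1$, which is impossible.

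**(b)** Let $m=(k+1)d>K$. For $\xi=(\xi_1,\dots,\xi_{k+1})\in[-1,1]^m$, let $s(\xi)$ be the state after the flagged inputs $\xi_1,\dots,\xi_k$. The map
$$Z(\xi)=Us(\xi)+W^{\rm I}\xi_{k+1}+b\in\mathbb R^K$$
is continuous.

The Borsuk–Ulam theorem states that a continuous map from the sphere $S^{m-1}$ to $\mathbb R^{m-1}$ takes equal values at some antipodal pair (Matoušek, 2003). Radial projection identifies the sphere with the boundary of the cube and preserves antipodes. So there is $\xi$ with $\|\xi\|_\infty=1$ and $Z(\xi)=Z(-\xi)$.

Feed $\xi_{k+1}$ as the last input. The final state is $\varphi(Z(\xi)-v)$ if this input is unflagged, and $\varphi(Z(\xi)+v)$ if it is flagged. In either case $\xi$ and $-\xi$ give the same final state.

Their targets are $\pm(\xi_1,\dots,\xi_k)$ in the first case and $\pm(\xi_2,\dots,\xi_{k+1})$ in the second. In at least one case the two targets are at distance $2$. Every readout then has error at least $1$ on one of the two paths. ∎

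### D. Proof of Theorem 4

It suffices to treat $d=1$, since $d$ copies of the network can share the flag.

Index the $k+1$ neurons by $i=0,\dots,k$. Let $b=(0,1,\dots,k)^{\mathsf T}$, and define
$$J_0=\operatorname{diag}\big(\tanh'(i)\big),\qquad J_1=\operatorname{diag}\big(\tanh'(i+1)\big),\qquad \Delta_i=\tanh(i+1)-\tanh(i)>0.$$
The slope ratios
$$\lambda_i=\frac{\tanh'(i+1)}{\tanh'(i)}=(\cosh1+\sinh 1\,\tanh i)^{-2}$$
are distinct. With $\Lambda=\operatorname{diag}(\lambda_i)$, we have $J_1=\Lambda J_0$.

Let $V$ be the invertible Vandermonde matrix with entries $V_{ji}=\lambda_i^{\,j}$ for $0\le i,j\le k$. Let $P_0=[I_k\;\,0]$ and $P_1=[0\;\,I_k]$ be the $k\times(k+1)$ matrices that delete the last and the first coordinate, respectively. Then
$$P_0V\Lambda=P_1V.$$

Choose a nonzero $c\in\ker(P_0V)$. Any $k$ columns of $P_0V$ are independent, so every $c_i$ is nonzero. Put
$$C=\operatorname{diag}(c_i/\Delta_i),\qquad R=P_0VC,\qquad Q=(VCJ_0)^{-1}.$$
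Since diagonal matrices commute,
$$R\Delta=0,\qquad RJ_0Q=P_0,\qquad RJ_1Q=P_1.\tag{12}$$

For $\delta>0$, let $s_0=\tanh b$ and define
$$y_t=\delta^{-1}R(s_t-\tanh b),\qquad s_t=\tanh\!\left(b+\chi_t\mathbf 1+\delta\,Q\binom{y_{t-1}}{x_t^{\rm I}}\right).$$
Since $y_{t-1}$ is affine in $s_{t-1}$, this is a Vanilla RNN of dimension $k+1$ with affine readout $y_t$.

As $\delta\to0$, Taylor's theorem and (12) give, uniformly for bounded $y_{t-1}$,
$$y_t=\delta^{-1}R\left(\chi_t\Delta+\delta J_{\chi_t}Q\binom{y_{t-1}}{x_t^{\rm I}}+O(\delta^2)\right)=P_{\chi_t}\binom{y_{t-1}}{x_t^{\rm I}}+O(\delta).$$
Without the error term, this recursion holds $y$ at unflagged times and shifts $x_t^{\rm I}$ in at flagged times. Starting from $y_0=0$, it stays in $[-1,1]^k$ and ends at $Y$.

Neither $P_0$ nor $P_1$ increases the maximum norm. So for fixed $n$ and small $\delta$, induction on $t$ shows that $\|y_t\|_\infty\le2$ and that the accumulated error is $O(t\delta)$. Hence $y_n\to Y$ uniformly over all paths of length $n$. ∎

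### E. Proof of Theorem 5

Again it suffices to treat $d=1$. For $M,\delta>0$, let $s_0=0$ and
$$s_t=z_t\tanh\big(s_{t-1}^2,\dots,s_{t-1}^k,\ \delta x_t^{\rm I}\big)+(1-z_t)s_{t-1},\qquad z_t=\sigma(Mx_t^{\rm F}),$$
where superscripts index coordinates.

This is a PRU. It is also a GRU, with constant reset gate $1/2$ and doubled recurrent weights. It is also an LSTM, with $i_t=\sigma(Mx_t^{\rm F})$ and $f_t=\sigma(-Mx_t^{\rm F})$.

As $M\to\infty$, we have $z_t\to\chi_t$. In the limit system, $s_n^j$ is obtained by applying $\tanh$ to $\delta Y_j$ exactly $k-j+1$ times. Thus $\delta^{-1}s_n=Y+O(\delta^2)$. Choose $\delta$ to make this error at most $\varepsilon/2$.

For each of the finitely many flag patterns, $s_n$ is a continuous function of $\sigma(-M)\in[0,1/2]$ and of the information values in $[-1,1]^n$. By compactness, the convergence as $M\to\infty$ is uniform. A large finite $M$ therefore gives error at most $\varepsilon$. ∎
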